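# A SHARP THRESHOLD FOR FORWARD-LOOKING BAYESIANS WHO CAN ONLY APPROXIMATE THE BIAS OF A COIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-looking open-minded Bayesian of Sterkenburg and de Heide [13] converges to the truth once the true hypothesis has been formulated. We show that arbitrarily good approximations do not suffice, even when the data are coin tosses and every hypothesis is a fixed bias in $(0,1)$. List the rational biases by denominator, with priors $q_1\ge q_2\ge\cdots>0$. The agent is guaranteed to learn the bias, in whatever order and at whatever times the list is formulated, if and only if $\sum_j 1/(j\log(1/q_j))<\infty$. The series diverges for every polynomially decaying prior. When it diverges, there is a single hypothesis scheme under which the agent almost surely learns the bias if it is rational, and makes predictions that are dense in $[0,1]$ if it is not.

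**§1. Introduction.** A Bayesian can learn the bias of a coin without ever entertaining it. If her prior is positive on each rational bias, her predictions converge almost surely (a.s.) to the true bias, rational or not [5, 12]. If her hypotheses stay away from the truth, her posterior still concentrates on the best of them [2]. These guarantees matter because inquiry produces only countably many hypotheses, and there is rarely reason to think that one of them is exactly right.

An *open-minded* Bayesian, in the sense of Wenmackers and Romeijn [15], receives hypotheses one at a time while the data come in. Sterkenburg and de Heide [13] showed that such agents can be led astray forever by new hypotheses that overfit the past. Their remedy is the *forward-looking* agent, which credits each newcomer with the agent's own past predictive record. They prove that this agent converges whenever the true hypothesis is formulated.

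We ask whether this guarantee extends to a truth that is only approximated. For coin tossing we find the exact answer. Write the priors that the agent has to give out as $q_1\ge q_2\ge\cdots$, and consider the condition

$$\sum_{j\ge1}\frac{1}{j\log(1/q_j)}<\infty. \tag{$*$}$$

If $(*)$ holds, both classical guarantees survive, whichever biases are proposed and whenever they arrive (Theorem 4.1). If it fails, and the priors are attached to a list of biases that fills the unit interval at a polynomial rate, then both guarantees can be destroyed by the order and timing of the list alone (Theorem 3.2 and Proposition 3.4). The hypotheses and their arrival times can even be fixed before the first toss, so overfitting plays no part. The threshold lies beyond all polynomial rates. Priors of order $j^{-100}$, or even $j^{-\log\log j}$, are too large, while priors of order $j^{-(\log\log j)^{1+\varepsilon}}$ are small enough.

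The closest earlier work besides [13] is in online learning. The forward-looking rule is the abstention trick of Chernov and Vovk [3], and the agent is the GrowingHedge algorithm of Mourtada and Maillard [10] for logarithmic loss. We use the latter authors' idea of viewing it through sequences of fresh experts. Their bounds concern cumulative loss, which leaves individual predictions uncontrolled. Ryabko and Hutter [11] separate convergence on average from convergence at every step, by means of time-dependent measures designed to err at selected times. No such measures are available as hypotheses in our setting.

Summability of powers of the prior masses is a familiar ingredient of consistency theorems for nonparametric models [8, 14]. Condition $(*)$ is strictly stronger than summability of all positive powers, and here it is needed for a model with one parameter. Finally, our counterexample shares with those of Grünwald and van Ommen [7] the feature that bad hypotheses in combination outpredict a better one.

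Section 2 specifies the agents. Section 3 presents the counterexample and Section 4 the matching guarantee. Section 5 concludes, and the appendix contains the proofs.

**§2. The agents.**

***2.1. Formal framework: catalogues and schemes.*** The outcomes $E_1,E_2,\ldots\in\{0,1\}$ are generated by the Bernoulli measure $H^*=H_{\theta^*}$, where always $\theta^*\in(0,1)$. We write $E^{s:t}=E_{s+1}\cdots E_t$ and $E^t=E^{0:t}$. Logarithms are natural, and $\mathbf E$ denotes expectation under $H^*$.

A *catalogue* is a sequence of distinct biases $\theta_1,\theta_2,\ldots\in(0,1)$. Hypothesis $H_j:=H_{\theta_j}$ carries the prior $q_j$, where

$$q_1\ge q_2\ge\cdots>0,\qquad \sum_j q_j\le1 .$$

We put $\ell_j:=\log(1/q_j)$, and note that $\ell_j\ge\log j$.

A *hypothesis scheme* assigns to each $j$ a stopping time $\sigma_j\in\{0,1,\ldots,\infty\}$, the number of tosses after which $H_j$ is formulated. A finite, nonempty set of hypotheses is present at time 0, and at most one arrives at each later time. If the $\sigma_j$ do not depend on the data, the scheme is a *stream*. A stream is *exhaustive* if every $\sigma_j$ is finite. We write $Q_t:=\sum_{\sigma_j\le t}q_j$, so that $1-Q_t$ is the prior left to the catch-all.

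Let $D(\theta)$ be the Kullback–Leibler divergence $\mathrm{KL}(\theta^*\|\theta)$ for one toss, and put

$$\phi(\theta):=\log\frac{\theta(1-\theta^*)}{\theta^*(1-\theta)},\qquad S(s,t):=\sum_{s<u\le t}(E_u-\theta^*).$$

Then

$$\Lambda_\theta(s,t):=\log\frac{H_\theta(E^{s:t})}{H^*(E^{s:t})}=-(t-s)D(\theta)+\phi(\theta)S(s,t). \tag{1}$$

We abbreviate $\Lambda_j:=\Lambda_{\theta_j}$.

At time $t$ an agent has a posterior $w_t$ over the indices formulated so far, and predicts a 1 with probability $p_t:=\sum_j w_t(j)\theta_j$. Let $D_\infty:=\inf\{D(\theta_j):\sigma_j<\infty\}$.

DEFINITION 2.1. *The truth is* approximated *if $D_\infty=0$. The agent* concentrates *if $w_t\{j:D(\theta_j)>D_\infty+\varepsilon\}\to0$ for every $\varepsilon>0$.*

If the truth is approximated and the agent concentrates, then $p_t\to\theta^*$. Almost sure convergence of $p_t$ to $\theta^*$ is the weak merger studied in [13].

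***2.2. The standard and the hybrid Bayesian.*** The standard Bayesian has the whole catalogue from the outset, and a posterior proportional to $q_jH_j(E^t)$. The hybrid agent of [15] uses the same weights, restricted to the hypotheses formulated so far. The classical consistency argument applies to both (see Section 6.1).

FACT 2.2. *For every catalogue, prior and scheme, the hybrid agent a.s. concentrates. So does the standard Bayesian.*

***2.3. The forward-looking Bayesian.*** Let $Z_t$ be the product of the probabilities that the agent gave to the first $t$ outcomes, each just before seeing it. This is the completed agent measure of $E^t$ in [13]. The forward-looking agent replaces the likelihood of $H_j$ by $Z_{\sigma_j}H_j(E^{\sigma_j:t})$. As observed in [13, footnote 13], it follows that

$$\sum_{\sigma_j\le t}q_jZ_{\sigma_j}H_j(E^{\sigma_j:t})=Q_tZ_t. \tag{2}$$

Indeed, a new outcome multiplies both sides by its predictive probability, and a new hypothesis $H_j$ adds $q_jZ_t$ to both. The posterior is therefore

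$$w_t(j)=\frac{q_jZ_{\sigma_j}H_j(E^{\sigma_j:t})}{Q_tZ_t}. \tag{3}$$

Since $w_t(j)\le1$ and $Q_s\le Q_t\le1$, we have for $\sigma_j\le s\le t$

$$Z_t/Z_{\sigma_j}\ge q_jH_j(E^{\sigma_j:t}), \tag{4}$$

$$w_t(j)\le w_s(j)\,H_j(E^{s:t})\,Z_s/Z_t. \tag{5}$$

From now on, "the agent" is the forward-looking one. The known guarantee reads as follows.

THEOREM 2.3 [13, Corollary 4.14]. *For every catalogue, prior and scheme, a.s., if $\theta_j=\theta^*$ for some $j$ with $\sigma_j<\infty$, then $p_t\to\theta^*$.*

**§3. The failure of convergence to an approximated truth.**

***3.1. The counterexample.*** We need a catalogue that supplies many hypotheses near any given bias.

DEFINITION 3.1. *A catalogue is* evenly dense *if there is an integer $b\ge2$ such that, for each $n\ge1$, every open subinterval of $(0,1)$ of length $4^{-n}$ contains a $\theta_j$ with $j\le b^n$. The agent* wanders *if, for every nonempty open interval $I\subseteq(0,1)$,*

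$$\limsup_{t\to\infty}\ \max_{\theta_j\in I}\ w_t(j)=1 .$$

The dyadic rationals listed by number of digits are evenly dense, with $b=8$. So are all the rationals listed by denominator, with $b=64$. The predictions of a wandering agent have every point of $[0,1]$ as a limit point.

THEOREM 3.2. *Suppose that the catalogue is evenly dense and that $(*)$ fails. Fix any initial hypothesis set.*

(a) *Let $G\subset(0,1)$ be a countable set of biases outside the catalogue. There is an exhaustive stream on which the agent a.s. wanders, for every $\theta^*$ in a dense $G_\delta$ subset of $(0,1)$ that contains $G$.*

(b) *There is a single scheme with the following property. For every $\theta^*$ in the catalogue, a.s. $p_t\to\theta^*$. For every other $\theta^*\in(0,1)$, a.s. the whole catalogue is formulated and the agent wanders.*

The proof is in Section 6.3. Under the scheme in (b), the agent learns exactly those biases that Theorem 2.3 covers. On the same input, the hybrid agent learns every bias.

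***3.2. The construction.*** Take a fair coin and two hypotheses with biases near $1/2+r$ and $1/2-r$. On a block of $m$ tosses, the chance imbalance of heads and tails gives one of them a bonus of order $r\sqrt m$ in log-likelihood. A hypothesis judged on all the evidence cannot collect this bonus block after block, since the imbalances mostly cancel. But the forward-looking agent judges a new hypothesis only on what follows its arrival.

Suppose, then, that a fresh pair with priors $e^{-\ell}$ arrives in each block. By (4), the agent collects every bonus, at a price of $\ell$ per block. With $m$ a large multiple of $\ell^2/r^2$, the net gain is of order $r^2/\ell$ per toss. So a succession of such pairs can displace an older hypothesis that is slightly closer to the truth. These pairs can in turn be displaced by slightly worse ones, and so on.

To keep the displaced hypotheses from recovering, we make each stage at most half as long as the previous one. A stage of length $2^n$ can be supplied from the first $b^n$ entries of the catalogue, and it moves the agent a distance of order $1/\ell_{b^n}$. The sum of these distances is infinite precisely when $(*)$ fails.

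To state this formally, let $F$ be a finite, nonempty set of indices, let $h\notin F$, and let $\delta>0$. A *plan for $(F,h,\delta)$* consists of a duration $T$, a schedule that formulates $h$ and finitely many other indices outside $F$ at distinct times in $\{1,\ldots,T\}$, and a set $B\subseteq\{0,1\}^T$. We require the following, whatever the history up to a time $s$: if exactly $F$ has been formulated by time $s$, and the schedule is run from then on, then

$$E^{s:s+T}\in B\quad\Longrightarrow\quad w_{s+T}(h)>1-\delta .$$

This requirement makes no reference to the true bias.

LEMMA 3.3. *Suppose that the catalogue is evenly dense, that $(*)$ fails, and that $\theta^*\ne\theta_j$ for all $j\in F$. Then there is a plan for $(F,h,\delta)$ with $H^*(B)>1-\delta$. It can be chosen so that every hypothesis it formulates, apart from $H_h$, has divergence greater than $\min_{j\in F}D(\theta_j)$.*

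The proof is in Section 6.2.

***3.3. Discussion.*** The last clause of the lemma shows that the agent can also abandon a best hypothesis that it had from the start.

PROPOSITION 3.4. *Suppose that the catalogue is evenly dense, that $(*)$ fails, and that the initial hypothesis set does not contain $H^*$. There is a stream in which every new hypothesis has greater divergence than the best initial one, and on which the agent a.s. fails to concentrate.*

*Proof.* Let $x_0$ be the least initial divergence. Run plans from Lemma 3.3 one after another, the $k$-th with $\delta=2^{-k}$ and $D(\theta_h)>x_0+1$. Then $D_\infty=x_0$, and by Borel–Cantelli a.s. all but finitely many of the plans succeed. □

Our plans present hypotheses with small priors ahead of hypotheses with larger ones. This can happen whenever the prior reflects the content of a hypothesis, such as its simplicity, since the agent does not control the order of discovery. An agent might instead give out its priors in decreasing order, regardless of content. That policy is not by itself a remedy.

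PROPOSITION 3.5. *Suppose that $\liminf_j\ell_j/\log j=1$, as for $q_j\propto1/(j\log^2(j+1))$. For every $\theta^*$ there are a catalogue and a stream with $\sigma_1<\sigma_2<\cdots$ such that the truth is approximated, yet a.s. $\limsup_tp_t>\theta^*$.*

The proof is in Section 6.4.

When the truth is approximated, the bad predictions are at least sparse, by a standard argument. Put $\alpha_s:=\sqrt{p_s\theta^*}+\sqrt{(1-p_s)(1-\theta^*)}$. Then $\sqrt{Z_t/H^*(E^t)}\big/\prod_{s<t}\alpha_s$ is a nonnegative martingale, and so a.s. bounded. By (4) and the strong law, $\liminf_t t^{-1}\log(Z_t/H^*(E^t))\ge-D_\infty$. Since $-\log\alpha_s\ge(p_s-\theta^*)^2/2$, the average squared error a.s. tends to 0 if $D_\infty=0$, whatever the priors.

**§4. Regaining convergence.**

***4.1. The guarantee.*** The construction of Section 3 uses only typical fluctuations of the data. A data-dependent scheme can do more, for instance by waiting for an exceptionally misleading run of outcomes. Nevertheless, no scheme can improve on the threshold.

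THEOREM 4.1. *If $(*)$ holds, then for every catalogue, every scheme and every $\theta^*\in(0,1)$, the agent a.s. concentrates. The exceptional null set can be chosen to depend only on $\theta^*$, the priors and the stopping times $\sigma_j$. In particular, the biases $\theta_j$ may themselves be chosen in response to the data.*

COROLLARY 4.2. *For an evenly dense catalogue, the following are equivalent.*

(i) *The priors satisfy $(*)$.*

(ii) *For every $\theta^*$ and every scheme, the agent a.s. concentrates.*

(iii) *For every $\theta^*$ and every exhaustive stream, a.s. $p_t\to\theta^*$.*

(iv) *There is a $\theta^*$ outside the catalogue such that, for every exhaustive stream, $p_t\to\theta^*$ with positive probability.*

*Proof.* Theorem 4.1 gives (i)⇒(ii). An exhaustive stream approximates every bias, so (ii)⇒(iii). The implication (iii)⇒(iv) is trivial, and Theorem 3.2(a) gives (iv)⇒(i). □

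***4.2. Verification.*** The proof of Theorem 2.3 shows that the agent retains a fixed share of the truth. Here there may be no true hypothesis to retain, and any given approximation may lose its weight to better ones.

We therefore expand the posterior over *paths*, which are sequences of hypotheses in which each takes over from its predecessor on arrival. If the final switches of a path do not pay for themselves, the path is outweighed by the shorter path that omits them. Along any other path, the divergence of the last hypothesis can exceed the path's average divergence only through luck in the data. We show that, under $(*)$, this luck tends to zero uniformly over all paths. A path of the second kind that ends in a bad hypothesis is then bad on average, and so has exponentially small weight. Section 6.5 gives the full proof.

***4.3. Discussion.*** An agent that gives its $i$-th new Bernoulli hypothesis a prior proportional to $2^{-i}$, regardless of content, is covered by Theorem 4.1.

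For priors based on simplicity, the condition is severe. Suppose that each dyadic bias with $n$ binary digits gets the prior $e^{-c(n)}$, with $c$ nondecreasing. Then $(*)$ says that $\sum_n1/c(n)<\infty$. No penalty proportional to the number of digits will do, and neither will a penalty of order $n\log n$.

Earman [4, p. 196] objected that shaving priors off a catch-all leaves late hypotheses with too little probability to compete. Corollary 4.2 shows that a forward-looking agent who wants to learn from approximations, in any order of discovery, must leave them with far less than the catch-all alone requires.

**§5. Conclusion.** Neutralizing old evidence protects an open-minded Bayesian against overfitting. It also allows near-copies of discredited hypotheses to return with a clean record. For coin tossing we have determined what this costs. With an evenly dense catalogue, convergence to an approximated truth is guaranteed in every order of formulation exactly when the priors satisfy $(*)$.

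Two questions remain open. The first is the exact threshold for an agent that gives out its priors in decreasing order, where Proposition 3.5 and Theorem 4.1 leave a gap. The second is the threshold for richer hypothesis classes, such as Markov chains of unbounded order.

**§6. Appendix: Proofs.**

***6.1. A likelihood bound, and Fact 2.2.***

LEMMA 6.1. *Let $M\ge1$ and $d(\theta):=\min\{D(\theta),M\}$. There is a constant $C>0$, depending only on $M$ and $\theta^*$, such that*

$$\Lambda_\theta(s,t)\le-(t-s)d(\theta)+C|S(s,t)|\quad\text{for all }\theta\in(0,1), \tag{A.1}$$

$$\Lambda_\theta(s,t)\ge-(t-s)d(\theta)-C|S(s,t)|\quad\text{if }D(\theta)\le M. \tag{A.2}$$

*Proof.* On $\{D\le M\}$ the function $\phi$ is bounded, and both claims follow from (1). On $\{D>M\}$ we have $|\phi|\le cD$ for a constant $c$, since both functions grow logarithmically at 0 and 1. Write $n=t-s$ and $S=S(s,t)$. If $c|S|\le n$, then $\Lambda_\theta\le D(\theta)(c|S|-n)\le M(c|S|-n)$. Otherwise, with $c':=-\log\min\{\theta^*,1-\theta^*\}$, we have $\Lambda_\theta\le c'n\le-Mn+(c'+M)c|S|$. □

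For Fact 2.2, take $M\ge D_\infty+\varepsilon$ and a formulated $i$ with $D(\theta_i)<D_\infty+\varepsilon/2$. Once $H_i$ is present, the posterior of $\{j:D(\theta_j)>D_\infty+\varepsilon\}$ is at most $q_i^{-1}\exp(-t\varepsilon/2+2C|S(0,t)|)$. This tends to 0 whenever $S(0,t)/t\to0$. □

***6.2. Proof of Lemma 3.3.*** We count time from the start of the plan.

*6.2.1. The parameters.* Put

$$x_0:=\min_{j\in F}D(\theta_j)>0,\qquad X:=\max\{x_0,D(\theta_h)\}+2 .$$

For $x>0$, let $\theta^-(x)<\theta^*<\theta^+(x)$ be the two solutions of $D(\theta)=x$. Let $\kappa:=\min_\pm|\phi(\theta^\pm(x_0))|>0$. By (1) and the monotonicity of $\phi$, for $x\ge x_0$,

$$\max_\pm\Lambda_{\theta^\pm(x)}(s,t)\ge-(t-s)x+\kappa|S(s,t)|. \tag{A.3}$$

Fix a compact interval $K\subset(0,1)$ whose interior contains $\theta^\pm(X+1)$, $\theta_h$ and all $\theta_j$ with $j\in F$. The ratio $\mathbf E|S(0,m)|/\sqrt m$ is positive and has a positive limit. So we can fix $A\ge1$ with

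$$\kappa\,\mathbf E|S(0,m)|\ge6\sqrt{m/A}\quad\text{for all }m\ge1 .$$

In this subsection, the constants in $O(\cdot)$ depend only on $\theta^*$, $K$, $\kappa$ and $A$.

For $n\ge2$, let $\lambda(n):=\ell_{b^n}\ge n\log2$. Let $m(n)$ be the power of 2 in $[A\lambda(n)^2,2A\lambda(n)^2)$, and put $g(n):=\lambda(n)/m(n)$. Then

$$\frac1{2A\lambda(n)}<g(n)\le1,\qquad\kappa\,\mathbf E|S(0,m(n))|\ge6\lambda(n). \tag{A.4}$$

Since $\sum_{b^n\le j<b^{n+1}}1/(j\ell_j)\le b/\lambda(n)$, the failure of $(*)$ gives $\sum_n1/\lambda(n)=\infty$. Call $n$ *usable* if $\lambda(n)\le n^2$. The other $n$ contribute a finite amount to this sum, so $\sum g(n)$ diverges over the usable $n$.

Let $n_*$ be large. Choose usable $n_1>\cdots>n_R\ge n_*$ such that the levels

$$x_u:=x_0+g(n_1)+\cdots+g(n_u)$$

satisfy $X\le x_R\le X+1$. Write $\lambda_u,m_u,g_u$ for the values at $n_u$, and let $T_u:=2^{n_u}$. As $n_*\to\infty$, uniformly in $u$,

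$$\lambda_u\to\infty,\qquad \frac{m_u}{T_u}\to0,\qquad \frac{T_u^{3/4}}{T_ug_u}\le 2An_u^2\,2^{-n_u/4}\to0. \tag{A.5}$$

All estimates below are for sufficiently large $n_*$. In particular, $m_u\ge4$ and $m_u$ divides $T_u$.

*6.2.2. The schedule.* Let $e_0:=0$, $e_u:=e_{u-1}+T_u$ and $T:=e_R+T_R/2$. Since the lengths at least halve at each step,

$$T-e_u\le T_u,\qquad T-e_{u-1}\le2T_u\qquad(1\le u\le R). \tag{A.6}$$

*Stage $u$* is the interval $(e_{u-1},e_u]$, divided into blocks of length $m_u$. In each block $(a,a+m_u]$, formulate at time $a+1$ a bias within $4/T_u$ of $\theta^-(x_u)$, and at time $a+2$ a bias within $4/T_u$ of $\theta^+(x_u)$. Both are to have index at most $b^{n_u}$, and hence prior at least $e^{-\lambda_u}$. Finally, formulate $H_h$ at time $e_R+1$.

Enough hypotheses are available. Each of the two neighbourhoods lies in $K$ and contains $8T_u$ disjoint open intervals of length $4^{-n_u}$. It therefore contains at least $8T_u$ biases of index at most $b^{n_u}$. Make the choices in the order $u=R,R-1,\ldots,1$. Stages $u,\ldots,R$ together use at most $2T_u$ indices, and $F\cup\{h\}$ excludes at most $T_u$ more.

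Each bias in stage $u$ has divergence $x_u+O(1/T_u)$. As $x_u\ge x_0+g_u$, this exceeds $x_0$ by (A.5). That proves the last clause of the lemma.

*6.2.3. The set $B$.* Let $B$ consist of the outcome sequences for which $|S(e_R,T)|\le T_R^{3/4}$ and, for every stage $u$,

$$|S(e_{u-1},e_u)|\le T_u^{3/4},\qquad\sum_{\text{blocks of stage }u}\kappa|S(a,a+m_u)|\ge6T_ug_u-T_u^{3/4}.$$

The last sum has independent terms, variance $O(T_u)$, and by (A.4) expectation at least $6T_ug_u$. Chebyshev's inequality gives

$$1-H^*(B)=O\Big(\sum_uT_u^{-1/2}\Big)=O(2^{-n_*/2})<\delta .$$

From here on, assume that the outcomes lie in $B$.

*6.2.4. The agent's record.* Put $Y(s,t):=\log(Z_t/Z_s)-\log H^*(E^{s:t})$. All formulated biases lie in $K$, so one toss contributes $O(1)$ to $Y$ and to each $\Lambda_j$. Moving a bias by $4/T_u$ within $K$ changes its log-likelihood on a block by $O(m_u/T_u)=O(1)$. Applying (4) to the two hypotheses of a block, and then (A.3), we obtain

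$$Y(a,a+m_u)\ge-m_ux_u+\kappa|S(a,a+m_u)|-\lambda_u-O(1).$$

Stage $u$ has $T_u/m_u=T_ug_u/\lambda_u$ blocks. Summing over them and using (A.5) gives

$$Y(e_{u-1},e_u)\ge-T_ux_u+4T_ug_u. \tag{A.7}$$

Next apply (4) to $H_h$, whose prior does not depend on $n_*$:

$$Y(e_R,T)\ge-\frac{T_R}2D(\theta_h)-\ell_h-O(T_R^{3/4})\ge-\frac{T_R}2(x_R-1). \tag{A.8}$$

*6.2.5. The final posterior.* Let $F_0:=F$, and let $F_u$ be the set of indices formulated in stage $u$. For $0\le u\le R$ and $j\in F_u$, we have

$$(T-e_u)D(\theta_j)\ge(T-e_u)x_u-O(1).$$

For $u=0$ this follows from the definition of $x_0$, and otherwise from (A.6). Hence, by (1),

$$\Lambda_j(e_u,T)\le-(T-e_u)x_u+O\Big(T_R^{3/4}+\sum_{v>u}T_v^{3/4}\Big).$$

Now sum (5) over $j\in F_u$, with $s=e_u$, and use $w_{e_u}(F_u)\le1$. With (A.7) and (A.8), this yields

$$\begin{aligned}\log w_T(F_u)\le{}&\sum_{v>u}T_v(x_v-x_u)+\frac{T_R}2(x_R-x_u)\\&-4\sum_{v>u}T_vg_v-\frac{T_R}2+O\Big(T_R^{3/4}+\sum_{v>u}T_v^{3/4}\Big).\end{aligned}$$

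The first line on the right equals $\sum_{v>u}g_v(T-e_{v-1})$, which by (A.6) is at most $2\sum_{v>u}T_vg_v$. Absorbing the error term by (A.5), we conclude that

$$\log w_T(F_u)\le-\sum_{v>u}T_vg_v-\frac{T_R}4\le-(R-u)-\frac{T_R}4 .$$

Therefore $1-w_T(h)=\sum_{u=0}^Rw_T(F_u)\le2e^{-T_R/4}<\delta$. Nothing was assumed about the posterior over $F$ at the start, so we have a plan. □

***6.3. Proof of Theorem 3.2.*** For a plan $\pi$ for $(F,h,\delta)$, with outcome set $B$, let

$$U(\pi):=\{\theta\in(0,1):H_\theta(B)>1-\delta\}.$$

This set is open, because $H_\theta(B)$ is a polynomial in $\theta$. There are countably many plans for $(F,h,\delta)$. By Lemma 3.3, their sets $U(\pi)$ cover $(0,1)\setminus\{\theta_j:j\in F\}$.

Both constructions proceed in rounds. Round $k$ comes with a nonempty open interval $I_k\subseteq(0,1)$ with rational endpoints. It first formulates the least index not yet formulated; call the resulting index set $F^k$. It then takes the least $h_k\notin F^k$ with $\theta_{h_k}\in I_k$, and runs a plan $\pi_k$ for $(F^k,h_k,2^{-k})$. The round *succeeds* if the outcomes during the plan fall in the plan's set $B$. The agent wanders if every rational interval is $I_k$ for infinitely many successful rounds $k$.

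(a) We use a category argument in the manner of Freedman [6]. Enlarge $G$ to a countable dense set of biases outside the catalogue. Let $(\gamma_k,I_k)$ run through all pairs of an element of $G$ and a rational interval, each pair infinitely often. Choose $\pi_k$ with $\gamma_k\in U(\pi_k)$. This defines an exhaustive stream. The set

$$U:=\bigcap_I\ \bigcap_{n}\ \bigcup_{k\ge n,\ I_k=I}U(\pi_k)$$

is a $G_\delta$ that contains $G$, and so it is dense. Let $\theta^*\in U$. By Borel–Cantelli, a.s. all but finitely many of the rounds with $\theta^*\in U(\pi_k)$ succeed. So the agent wanders.

(b) Let $I_k$ run through the rational intervals, each infinitely often. Let $C_t$ be the closed interval of radius $t^{-1/4}$ around the frequency of 1s in $E^t$. In round $k$, after fixing $F^k$ and $h_k$, wait until $C_t\subseteq U(\pi)$ for some plan $\pi$ for $(F^k,h_k,2^{-k})$. Then run the first such plan in a fixed enumeration. This scheme does not depend on $\theta^*$.

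By Hoeffding's inequality and Borel–Cantelli, a.s. $\theta^*\in C_t$ for all large $t$. So a.s. every wait ends, as long as $\theta^*$ has not been formulated. If $\theta^*$ is in the catalogue, it is therefore a.s. formulated, and Theorem 2.3 applies.

If $\theta^*$ is not in the catalogue, then a.s. all rounds are completed, all indices are formulated, and $\theta^*\in U(\pi_k)$ for all large $k$. The tosses after a stopping time are independent of the past. So the probability that $\theta^*\in U(\pi_k)$ while round $k$ fails is at most $2^{-k}$. By Borel–Cantelli, a.s. all but finitely many rounds succeed. □

***6.4. Proof of Proposition 3.5.*** Fix $\theta^\dagger\in(\theta^*,1)$ and biases $\gamma_1<\gamma_2<\cdots$ with limit $\theta^*$. We assign indices in order of formulation. Round $k$ begins by formulating $\gamma_k$. Put

$$c:=\mathrm{KL}(\theta^\dagger\|\theta^*)<c':=\mathrm{KL}(\theta^\dagger\|\gamma_k).$$

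For a large index $J$, let $n:=\lceil(\ell_J+k)/c'\rceil$. Give all unused indices up to $J$, of which there are at least $J/2$, to new biases just above $\theta^\dagger$. Take these so close to $\theta^\dagger$ that, on any $n$ outcomes, their likelihoods are at least half that of $\theta^\dagger$. Formulate them one by one, each followed by a block of $n$ tosses.

Let $J\to\infty$ along a sequence with $\ell_J/\log J\to1$. By Cramér's theorem, a given block has a frequency of 1s of at least $\theta^\dagger$ with probability $e^{-nc(1+o(1))}=J^{-c/c'+o(1)}$. The blocks are independent and $c/c'<1$. So we can fix $J$ such that, with probability at least $1-2^{-k}$, the round contains such a block.

On that block, each of $\gamma_1,\ldots,\gamma_k$ has a likelihood at most $e^{-nc'}$ times that of $\theta^\dagger$. The hypothesis formulated just before the block starts with posterior at least $q_J$. At the end of the block, the $\gamma_i$ therefore have total posterior at most $2e^{-nc'}/q_J\le2e^{-k}$. All other biases exceed $\theta^\dagger$. By Borel–Cantelli, a.s. $\limsup_tp_t\ge\theta^\dagger$. □

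***6.5. Proof of Theorem 4.1.*** Fix an integer $M\ge1$, with $d$ and $C$ as in Lemma 6.1.

*6.5.1. Paths.* Put $\rho_j:=q_j$ if $\sigma_j=0$, and $\rho_j:=q_j/Q_{\sigma_j-1}$ if $0<\sigma_j<\infty$. In either case

$$\rho_j\le j^{-2}e^{-\beta_j},\qquad\text{where }\beta_j:=\ell_j-2\log j+\log Q_0. \tag{A.9}$$

A *path* at time $T$ is a sequence of indices $(j_0,\ldots,j_r)$ whose arrival times $s_m:=\sigma_{j_m}$ satisfy $0=s_0<s_1<\cdots<s_r<T$. With $s_{r+1}:=T$, its *weight* is

$$W(j_0,\ldots,j_r):=\prod_{m=0}^r\rho_{j_m}\exp\Lambda_{j_m}(s_m,s_{m+1}).$$

Let $W_T$ be the total weight of all paths at time $T$. Identity (2), with any hypothesis that arrives at time $t\ge1$ removed from both sides, reads

$$Q_{t-1}Z_t=\sum_{\sigma_i<t}q_iZ_{\sigma_i}H_i(E^{\sigma_i:t}).$$

By induction on $\sigma_j<T$, it follows that the paths ending in $j$ have total weight

$$v_T(j):=q_jZ_{\sigma_j}H_j(E^{\sigma_j:T})/H^*(E^T).$$

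Hence $W_T=Q_{T-1}Z_T/H^*(E^T)$, and by (3),

$$w_T(j)\le v_T(j)/W_T\qquad(\sigma_j<T). \tag{A.10}$$

For a given path, write $N_m:=T-s_m$ and $d_m:=d(\theta_{j_m})$. Let

$$a_m:=\frac1{N_m}\sum_{i=m}^r(s_{i+1}-s_i)\,d_i$$

be the average capped divergence from time $s_m$ on. Put

$$\xi_m:=\big(C|S(s_m,s_{m+1})|-\beta_{j_m}/2\big)^+,\qquad\eta_m:=\big(C|S(s_m,T)|-\beta_{j_m}/2\big)^+ .$$

The *luck* of the path is

$$\Gamma:=2\sum_{m=0}^r\frac{\xi_m}{N_m}+\sum_{m=1}^r\eta_m\Big(\frac1{N_m}-\frac1{N_{m-1}}\Big).$$

It does not depend on the biases $\theta_j$. We have $C|S(s_m,s_{m+1})|-\beta_{j_m}\le2\xi_m$ and $N_m\le T$. So (A.1) and (A.9) give

$$W(j_0,\ldots,j_r)\le e^{-T(a_0-\Gamma)}\prod_{m=0}^rj_m^{-2}. \tag{A.11}$$

Call the path *dominated* if, for some $1\le m\le r$,

$$W(j_0,\ldots,j_r)\le W(j_0,\ldots,j_{m-1})\prod_{i=m}^rj_i^{-2},$$

where both weights are taken at time $T$.

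LEMMA 6.2. *Every undominated path satisfies $d_r\le a_0+\Gamma$.*

*Proof.* Fix $1\le m\le r$. Cancel the common factors of the two weights. Since the path is undominated, (A.9) and (A.1) give

$$\Lambda_{j_{m-1}}(s_m,T)<-N_ma_m+\sum_{i=m}^r\big(C|S(s_i,s_{i+1})|-\beta_{j_i}\big).$$

If $D(\theta_{j_{m-1}})\le M$, bound the left side from below by (A.2). Splitting $\beta_{j_m}$ equally between the two terms that start at $s_m$, we get

$$N_m(a_m-d_{m-1})\le\eta_m+2\sum_{i=m}^r\xi_i. \tag{A.12}$$

If $D(\theta_{j_{m-1}})>M$, then $d_{m-1}=M\ge a_m$, and (A.12) holds trivially. By the definition of the averages,

$$a_m-a_{m-1}=N_m(a_m-d_{m-1})\Big(\frac1{N_m}-\frac1{N_{m-1}}\Big).$$

Insert (A.12) and sum over $m$. The coefficient of $\xi_i$ telescopes to at most $2/N_i$. So $a_r-a_0\le\Gamma$, and $a_r=d_r$. □

*6.5.2. The gain from switching.* For $L\ge4$ and an integer $J\ge1$, define

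$$V_{L,J}(s,n):=\max\sum\big(|S(a,a')|-L\big),$$

where the maximum is over all families, possibly empty, of at most $J$ disjoint intervals $(a,a']\subseteq(s,s+n]$. This is a version of the truncated variation, whose concentration for continuous-time processes is studied in [1]. The following elementary bound suffices here.

LEMMA 6.3. *For every stopping time $\sigma$, $n\ge1$ and $z>0$, the probability that $\sigma<\infty$ and*

$$V_{L,J}(\sigma,n)>\min\{2n/L,\ 2J\sqrt n\}+\sqrt{nz}$$

*is at most $e^{-2z}$.*

*Proof.* By the strong Markov property we may take $\sigma=0$. Write $V=V_{L,J}(0,n)$. McDiarmid's inequality [9] states that a function of $n$ independent variables, which changes by at most 1 when any one variable is changed, exceeds its mean by $\sqrt{nz}$ with probability at most $e^{-2z}$. The function $V$ is of this kind, because the intervals in a family are disjoint. It remains to bound $\mathbf EV$.

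First, $V\le2J\max_{t\le n}|S(0,t)|$, and $\mathbf ES(0,n)^2\le n/4$. Doob's $L^2$ inequality gives $\mathbf EV\le2J\sqrt n$.

Second, let $\tau_0:=0$, and let $\tau_{i+1}$ be the first $t>\tau_i$ with $|S(\tau_i,t)|\ge L/4$. Then $|S(\tau_i,\tau_{i+1})|\le L/4+1\le L/2$. An interval $(a,a']$ that contains $\nu'$ of these times therefore has $|S(a,a')|\le L/2+\nu'L/2$. So $V\le\nu L/2$, where $\nu$ is the number of $\tau_i$ in $(0,n]$. By orthogonality of martingale increments,

$$(L/4)^2\,\mathbf E\nu\le\mathbf E\sum_iS(\tau_i\wedge n,\tau_{i+1}\wedge n)^2=\mathbf ES(0,n)^2\le n/4 .$$

Hence $\mathbf EV\le2n/L$. □

*6.5.3. Luck vanishes.* This is the only step that uses $(*)$.

LEMMA 6.4. *If $(*)$ holds, then a.s. the maximum of $\Gamma$ over all paths at time $T$ tends to 0 as $T\to\infty$.*

*Proof.* Let $J_k:=2^{2^k}$, and let *class $k$* consist of the indices $J_k\le j<J_{k+1}$. The terms of $(*)$ in class $k-1$ sum to at least $2^{k-1}(\log2)/\ell_{J_k}$. So $\sum_k2^k/\ell_{J_k}<\infty$. With $L_k:=\min\{\ell_{J_k}/(8C),\,4^k\}$, it follows that

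$$\sum_k2^k/L_k<\infty. \tag{A.13}$$

For all large $k$ we have $L_k\ge4$, and every $j$ in class $k$ satisfies

$$\beta_j\ge\ell_{J_k}-2^{k+2}\log2+\log Q_0\ge\ell_{J_k}/2\ge4CL_k. \tag{A.14}$$

Write $V_k:=V_{L_k,J_{k+1}}$. Apply Lemma 6.3 to each $\sigma_j$ in class $k$, with $n=2^i$ and $z=2^{k+1}+i$. The failure probabilities are summable, since $\sum_kJ_{k+1}\sum_{i\ge0}e^{-2(2^{k+1}+i)}<\infty$. So a.s. there is a $k_0\ge1$ such that, for all $k\ge k_0$, inequality (A.14) holds and

$$2^{-i}\big(V_k(\sigma_j,2^i)-L_k\big)^+\le f_{k,i}+f'_{k,i} \tag{A.15}$$

for all $i\ge0$ and all formulated $j$ in class $k$. Here

$$f_{k,i}:=\min\{2/L_k,\ 2J_{k+1}2^{-i/2}\},\qquad f'_{k,i}:=2^{-i}\Big(\sqrt{2^i(2^{k+1}+i)}-L_k\Big)^+ .$$

We claim that, with an absolute implied constant,

$$\sum_{i\ge0}(f_{k,i}+f'_{k,i})=O(2^k/L_k). \tag{A.16}$$

The terms $f_{k,i}$ with $i\le2^{k+3}$ sum to $O(2^k/L_k)$. The remaining ones sum to $O(1/J_{k+1})$, and $1/J_{k+1}\le2^{-k}\le2^k/L_k$.

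For the terms $f'_{k,i}$, let $i_0$ be the least $i$ with $2^i(2^{k+1}+i)>L_k^2$. Since $L_k\le4^k$, we have $i_0\le4k\le2^{k+1}$. The terms vanish for $i<i_0$. From then on they are bounded by the geometrically decreasing sequence $\sqrt{(2^{k+1}+i)/2^i}$, whose value at $i_0$ is at most $(2^{k+1}+i_0)/L_k\le2^{k+2}/L_k$. This proves (A.16).

Now take any path at any time $T$. For $k\ge k_0$ and $i\ge0$, consider the set

$$\mathcal G:=\{m:\ j_m\text{ is in class }k,\ \ 2^{i-1}<N_m\le2^i\}.$$

Suppose it is nonempty, with least element $m'$, and put $V:=V_k(s_{m'},2^i)$. The set $\mathcal G$ has at most $J_{k+1}$ elements, and $(s_m,T]\subseteq(s_{m'},s_{m'}+2^i]$ for each of them. By (A.14), $\xi_m\le C(|S(s_m,s_{m+1})|-2L_k)^+$, and likewise for $\eta_m$. Any nonempty admissible family of intervals in this window has $\sum(|S|-2L_k)\le V-L_k$. Therefore

$$\sum_{m\in\mathcal G}\xi_m\le C(V-L_k)^+,\qquad\max_{m\in\mathcal G}\eta_m\le C(V-L_k)^+ .$$

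For $m\in\mathcal G$ we have $1/N_m<2^{1-i}$. The coefficients $1/N_m-1/N_{m-1}$ of the corresponding $\eta_m$ are the lengths of disjoint subintervals of $(0,2^{1-i})$. By (A.15), the set $\mathcal G$ thus contributes at most $6C(f_{k,i}+f'_{k,i})$ to $\Gamma$.

By (A.16), for any $k_1\ge k_0$ the indices $j\ge J_{k_1}$ together contribute $O\big(C\sum_{k\ge k_1}2^k/L_k\big)$, uniformly over paths and times. Each of the finitely many formulated indices $j<J_{k_1}$ occurs at most once in a path, and contributes at most

$$\frac{3\big(2C\max_{t\le T}|S(0,t)|+|\beta_j|\big)}{T-\sigma_j}.$$

This a.s. tends to 0 by the strong law. Let first $T\to\infty$ and then $k_1\to\infty$, and use (A.13). □

*6.5.4. Concentration.* Fix an outcome sequence on which $S(0,t)/t\to0$ and the conclusion of Lemma 6.4 holds for every integer $M\ge1$. Such sequences form a set of probability 1 that does not depend on the biases $\theta_j$.

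Let $\varepsilon>0$, and take $M\ge D_\infty+4\varepsilon$. Call $j$ *bad* if $D(\theta_j)>D_\infty+4\varepsilon$. For each fixed formulated $j$, equation (1) gives $T^{-1}\log v_T(j)\to-D(\theta_j)$. Choosing $j$ with $D(\theta_j)<D_\infty+\varepsilon$, we see that for large $T$

$$W_T\ge e^{-T(D_\infty+\varepsilon)}. \tag{A.17}$$

A path is determined by its set of indices. The sum of $\prod_{j\in\mathcal A}j^{-2}$ over all finite sets $\mathcal A$ of indices equals $\prod_j(1+j^{-2})<4$. Fix $J$. Every path that ends in a bad index is of at least one of the following three kinds.

1. *Its last index is below $J$.* There are finitely many such bad indices $j$, and by (A.17) each has $v_T(j)/W_T\to0$.

2. *It is dominated, and its last index is at least $J$.* Such a path is determined by a shorter path that dominates it, together with the set of omitted indices. That set contains an index $j\ge J$. So these paths have total weight at most $4W_T\sum_{j\ge J}j^{-2}$.

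3. *It is undominated.* For large $T$, every path has $\Gamma\le\varepsilon$. As $d_r\ge D_\infty+4\varepsilon$, Lemma 6.2 gives $a_0-\Gamma\ge D_\infty+2\varepsilon$. By (A.11) and (A.17), these paths have total weight at most $4e^{-T\varepsilon}W_T$.

By (A.10), the bad indices formulated before $T$ thus have a total posterior whose limit superior is at most $4\sum_{j\ge J}j^{-2}$. Since $J$ is arbitrary, this posterior tends to 0. Finally, a hypothesis $H_j$ that arrives exactly at time $T$ has posterior $q_j/Q_T\le q_j/Q_0$. This also tends to 0, because each index arrives only once. Hence the agent concentrates. □

## BIBLIOGRAPHY

[1] Bednorz, W. M. & Łochowski, R. M. (2015). Integrability and concentration of the truncated variation for the sample paths of fractional Brownian motions, diffusions and Lévy processes. *Bernoulli*, **21**(1), 437–464.

[2] Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *The Annals of Mathematical Statistics*, **37**(1), 51–58.

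[3] Chernov, A. & Vovk, V. (2009). Prediction with expert evaluators' advice. In *Algorithmic Learning Theory*. Lecture Notes in Computer Science, Vol. 5809. Berlin: Springer, pp. 8–22.

[4] Earman, J. (1992). *Bayes or Bust?* Cambridge, MA: MIT Press.

[5] Freedman, D. A. (1963). On the asymptotic behavior of Bayes' estimates in the discrete case. *The Annals of Mathematical Statistics*, **34**(4), 1386–1403.

[6] ———. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *The Annals of Mathematical Statistics*, **36**(2), 454–456.

[7] Grünwald, P. & van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis*, **12**(4), 1069–1103.

[8] Kleijn, B. J. K. & Zhao, Y. Y. (2013). Criteria for posterior consistency. arXiv:1308.1263.

[9] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*. Cambridge: Cambridge University Press, pp. 148–188.

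[10] Mourtada, J. & Maillard, O.-A. (2017). Efficient tracking of a growing number of experts. *Proceedings of Machine Learning Research*, **76**, 517–539.

[11] Ryabko, D. & Hutter, M. (2006). On sequence prediction for arbitrary measures. arXiv:cs/0606077.

[12] Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **4**, 10–26.

[13] Sterkenburg, T. F. & de Heide, R. (2022). On the truth-convergence of open-minded Bayesianism. *The Review of Symbolic Logic*, **15**(1), 64–100.

[14] Walker, S. (2004). New approaches to Bayesian consistency. *The Annals of Statistics*, **32**(5), 2028–2043.

[15] Wenmackers, S. & Romeijn, J.-W. (2016). New theory about old evidence: A framework for open-minded Bayesianism. *Synthese*, **193**(4), 1225–1250.
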